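# Temporal difference learning needs intersections, not coverage: an oracle inequality over paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tabular temporal difference (TD) learning improves on Monte Carlo (MC) by pooling data across trajectories. Existing finite-sample guarantees credit this pooling only on frequently visited states. We show that it is enough for trajectories to intersect. For every finite absorbing Markov reward process and every sample size, we bound the excess of the TD risk over the efficient variance. In the bound, each one-step variance is divided by one plus the expected number of trajectories crossing the loop-erased path that leads to it. No coverage, horizon or mixing condition is imposed. For discounted transitive chains, pooling begins at a sample size equal in order to the stable rank of the fundamental matrix. Far above this threshold, the excess risk of TD is negligible relative to MC. Far below it, TD has the MC risk, and on a doubled version of the chain no estimator gains more than a constant factor. For random walks on lattices, the critical dimension is four. In dimensions up to three, one rollout from the target and $n$ trajectories in total give risk of order $1/n$, uniformly in the mesh size.

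## 1 Introduction

The value of a state can be estimated by averaging the returns observed from it, or by solving the Bellman equation of the empirical model. The first method is Monte Carlo (MC), and the second is batch temporal difference (TD) learning (Sutton, 1988; Bradtke and Barto, 1996). TD can use trajectories that never visit the target. For a fixed finite Markov reward process (MRP), this pooling makes it asymptotically efficient, sometimes with a much smaller variance than MC (Cheikhi and Russo, 2023).

How much data does pooling require? Mou and Qian (2024) gave an answer in terms of coverage. They proved that TD matches the variance of pooling on any subgraph whose states are all visited sufficiently often. They also constructed models in which rarely visited states make the efficient variance unattainable. Their results suggest that TD bootstraps on the covered states and behaves like MC elsewhere.

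That description can be wrong by an unbounded factor. A long path may be crossed by many trajectories even though each of its states is unlikely to be visited. One crossing is enough to make the continuations of two trajectories exchangeable, and TD averages over such exchanges.

Our main result quantifies this effect in an arbitrary MRP. Suppose that $m\ge1$ of the $n$ trajectories start at the target. There are explicit weights $q(x)\ge0$, of total mass at most $1/m$, such that

$$
\begin{aligned}
\text{MC risk}&=\frac{\sigma_{\rm TD}^2}{n}+\sum_xq(x)\,\mathbb E_x\sum_r\sigma^2(S_r),\\
\text{TD risk}&\le\frac{\sigma_{\rm TD}^2}{n}+10\sum_xq(x)\,\mathbb E_x\sum_r\frac{\sigma^2(S_r)}{1+n\operatorname{Cap}(\mathrm{LE}(S_0,\dots,S_r))}.
\end{aligned}
$$

Here $\sigma^2_{\rm TD}$ is the efficient variance, $\sigma^2(s)$ is the one-step variance, and $\mathrm{LE}$ denotes loop-erasure. The capacity of a set is the probability that a trajectory visits it. Thus the sample needs to reach each path somewhere, and need not reach any prescribed state.

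We then locate the sample size at which pooling begins. For a discounted transitive chain with fundamental matrix $F$, it is the stable rank $D=\|F\|_{\rm Fr}^2/\|F\|_{\rm op}^2$. The upper bound holds for ordinary TD. The lower bound holds for TD on the chain itself, and for all estimators on two copies of it with unknown labels. For random walk on $\mathbb Z_L^d$ with horizon $L^2$, the orders of magnitude are as follows.

| Trajectories needed | $d=1$ | $d=2$ | $d=3$ | $d=4$ | $d\ge5$ |
|---|---|---|---|---|---|
| to visit a given state | $1$ | $\log L$ | $L$ | $L^2$ | $L^{d-2}$ |
| for TD to pool | $1$ | $1$ | $1$ | $\log L$ | $L^{d-4}$ |

In three dimensions, the full-graph condition of Mou and Qian requires $n\gtrsim L^7$. With unit reward noise, we obtain the efficient variance within a factor $1+C/m$ for every $L$. This holds even when the observed fraction of states tends to zero.

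Section 2 sets up the problem, and Section 3 states the upper bounds. Section 4 gives the lower bounds, and Section 5 treats lattices. The main proofs are in Section 6, followed by a discussion in Section 7. Two auxiliary propositions are proved in the appendices.

### 1.1 Additional related work

**Finite-sample policy evaluation.** Pananjady and Wainwright (2021) and Khamaru et al. (2021) prove instance-dependent bounds when every state is sampled. Peng (2026) studies asynchronous TD and exhibits a coverage obstruction for estimating the whole value function. For diffusions, Mou (2025) analyzes least-squares TD under smoothness assumptions, with a sample requirement that grows with the number of basis functions. We study one value under the tabular estimator, with arbitrarily rough rewards.

**Conditional averaging.** Grünewälder and Obermayer (2011) relate TD to the Rao–Blackwellization of MC in acyclic models. Mou and Qian (2024) extend this relation to cyclic models, with a correction term. Their identity is our starting point. They average a subgraph estimator, whose analysis needs coverage. We average a statistic built from pairs of trajectories and analyze it by the decomposition of Hoeffding (1948). Cheikhi and Russo (2023) use a trajectory crossing time to bound the asymptotic variance of advantage estimates. Here crossings determine when the asymptotic variance becomes attainable.

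**Intersections of random walks.** Four is the classical critical dimension for path intersections (Erdős and Taylor, 1960; Lawler, 1991). We use the path-switching involution of Fomin (2001). Our bound on intersection probabilities adapts Proposition 3.4 of Peres, Sauerwald, Sousi and Stauffer (2017), which builds on Lyons, Peres and Schramm (2003). Our minimax argument is an instance of information percolation (Polyanskiy and Wu, 2020; Abbe and Boix-Adserà, 2020).

## 2 Problem setup and the pooling gain

### 2.1 Observations and estimators

The MRP has a finite set $\mathcal S$ of nonterminal states and a terminal state $\emptyset$. A trajectory is $\omega=(S_0,R_0,\dots,S_{T-1},R_{T-1},S_T=\emptyset)$. Given the past, the joint law of $(R_t,S_{t+1})$ depends only on $S_t$. We assume that termination is almost sure from every state and that rewards have all moments. Cycles are allowed. The length $T$ has exponential tails, which justifies the interchanges of sums and expectations below.

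Time indices in sums range over $0\le t<T$. We write $S_{t:r}=(S_t,\dots,S_r)$, and $\omega_{\ge k}$ for the trajectory viewed from time $k$. Let $P$ be the nonterminal transition matrix, let $F=(I-P)^{-1}$, and define

$$
V(s)=\mathbb E_s\sum_tR_t,\qquad \delta_t=R_t+V(S_{t+1})-V(S_t),\qquad \sigma^2(s)=\mathbb E_s\delta_0^2,
$$

with $V(\emptyset)=0$. The residuals $\delta_t$ are martingale differences. Their sum $M(\omega)=\sum_t\delta_t$ is the centered return.

We observe independent trajectories $\omega^1,\dots,\omega^n$ with arbitrary initial laws $\mu_1,\dots,\mu_n$ on $\mathcal S\cup\{\emptyset\}$. The first $m\ge1$ start at the target $s_0$, and we call the others *background* trajectories. Subsection 3.3 treats targets at which no trajectory starts. Put $\mu=n^{-1}\sum_i\mu_i$ and $\nu=\mu F$, and discard states with $\nu(s)=0$.

Let $\widehat P$ and $\widehat r$ be the empirical transition matrix and mean rewards on the observed states, with terminal transitions counted in the denominators. The TD estimate is the $s_0$ coordinate of $(I-\widehat P)^{-1}\widehat r$. The MC estimate averages the first $m$ returns. Denote their errors by $\Delta_{\rm TD},\Delta_{\rm MC}$ and their mean squared errors by $\mathcal R_{\rm TD},\mathcal R_{\rm MC}$. The efficient variance (Cheikhi and Russo, 2023; Mou and Qian, 2024) is

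$$
\sigma^2_{\rm TD}=\sum_s\frac{F(s_0,s)^2\sigma^2(s)}{\nu(s)}.
$$

### 2.2 Decomposing the gain

Set $c_i=\mathbf 1\{i\le m\}/m$ and $a(s)=F(s_0,s)/(n\nu(s))$. The MC error and the efficient linear statistic are

$$
\Delta_{\rm MC}=\sum_{i,r}c_i\delta_r^i,\qquad Z=\sum_{i,r}a(S_r^i)\delta_r^i.
$$

We split the difference of their weights into increments along each trajectory:

$$
\zeta_0^i=c_i-a(S_0^i),\qquad \zeta_k^i=a(S_{k-1}^i)-a(S_k^i)\quad(k\ge1).
$$

The squared increments arriving at $x$ have total expectation

$$
q(x)=\sum_i\mathbb E\sum_k(\zeta_k^i)^2\,\mathbf 1\{S_k^i=x\}.
$$

Let $\mathcal T$ be the $\sigma$-field generated by the initial states and the multiset of observed triples $(S_t,R_t,S_{t+1})$.

**Proposition 1 (Exact risk identities).** *We have $\Delta_{\rm TD}=\mathbb E[\Delta_{\rm MC}\mid\mathcal T]$ and $\sum_xq(x)\le1/m$. Moreover,*

$$
\mathcal R_{\rm TD}=\frac{\sigma^2_{\rm TD}}n+\mathbb E(\Delta_{\rm TD}-Z)^2,\qquad
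\mathcal R_{\rm MC}=\frac{\sigma^2_{\rm TD}}n+\sum_xq(x)\,\mathbb E_x\sum_r\sigma^2(S_r).\tag{1}
$$

The proof is in Appendix A. The first assertion is the case of Mou and Qian's conditional identity in which the correction vanishes. The last sum in (1) is the gain predicted by asymptotic theory. We ask how much of it TD realizes at a given $n$.

## 3 Path capacity and the oracle inequality

### 3.1 A bound for every MRP

For $A\subseteq\mathcal S$, let $\operatorname{Cap}(A)=\mathbb P_\mu\{\text{the trajectory visits }A\}$. Then $n\operatorname{Cap}(A)$ is the expected number of sample trajectories that visit $A$.

Given a finite state sequence $\alpha$, put $e_0=0$. Let $e_{l+1}$ be one plus the last time at which $\alpha$ visits $\alpha_{e_l}$, and stop when this passes the end of $\alpha$. The loop-erasure is $\mathrm{LE}(\alpha)=\{\alpha_{e_0},\alpha_{e_1},\dots\}$. It contains both endpoints of $\alpha$. Define

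$$
\rho_n(x)=\mathbb E_x\sum_r\frac{\sigma^2(S_r)}{1+n\operatorname{Cap}(\mathrm{LE}(S_{0:r}))}.
$$

**Theorem 1 (Oracle inequality over paths).** *For every MRP and all $1\le m\le n$,*

$$
\frac{\sigma_{\rm TD}^2}n\le\mathcal R_{\rm TD}\le\frac{\sigma_{\rm TD}^2}n+10\sum_xq(x)\rho_n(x).
$$

The proof is in Subsection 6.1.

The leading term is the efficient variance of the full model, with constant one. Very rare states cannot make the remainder large, since every denominator is at least one. Keeping only the endpoint $S_r$ of the path would give a bound in terms of state coverage. The capacity of the whole path can be larger by a factor as large as its length.

### 3.2 A computable form

The next bound involves only the fundamental matrix. Put

$$
\Gamma(x,u)=\frac{F(x,u)}{\nu(u)}+\frac{F(u,x)}{\nu(x)}.
$$

**Theorem 2 (Second-moment bound).** *Let $g\ge\sigma^2$ be a function on $\mathcal S$. Suppose that $v_0,v_1>0$ satisfy*

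$$
\sum_uF(x,u)g(u)\le v_0,\qquad \sum_uF(x,u)g(u)\Gamma(x,u)\le v_1\qquad\text{for all }x.
$$

*Then*

$$
\mathcal R_{\rm TD}\le\frac{\sigma^2_{\rm TD}}n+\frac{45\,v_1}{mn}\log\Big(e+\frac{nv_0}{v_1}\Big).
$$

The proof is in Subsection 6.1. When $g=\sigma^2$, the first term of $\Gamma$ contributes exactly the efficient variance for the target $x$.

We now specialize to the *stationary design*. Here $P=\gamma\Pi$, where $\Pi$ is a stochastic matrix with a positive stationary law $\pi$, and the horizon is $h=1/(1-\gamma)$. We take $m\le n/2$ and start the background trajectories from $\pi$. The reversed chain has fundamental matrix $\widetilde F(x,u)=\pi(u)F(u,x)/\pi(x)$. Set

$$
D_x=\frac1{h^2}\sum_u\frac{F(x,u)^2}{\pi(u)},\qquad \widetilde D_x=\frac1{h^2}\sum_u\frac{\widetilde F(x,u)^2}{\pi(u)}.
$$

Let $D^+$ and $D^-$ be the largest and smallest of these $2|\mathcal S|$ numbers. If $\Pi$ is invariant under a transitive group of permutations and $\pi$ is uniform, both equal the stable rank $D=\|F\|_{\rm Fr}^2/h^2$. Write $\bar\sigma^2=\max_s\sigma^2(s)$.

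**Corollary 1.** *In the stationary design, $\sigma^2_{\rm TD}\le2\bar\sigma^2hD^+$ and*

$$
\mathcal R_{\rm TD}\le\frac{\sigma^2_{\rm TD}}n+180\,\frac{\bar\sigma^2h}m\cdot\frac{D^+}n\log\Big(e+\frac n{D^+}\Big).\tag{2}
$$

Indeed, $\nu\ge h\pi/2$, which gives the first claim. By Cauchy–Schwarz, Theorem 2 applies with $g\equiv\bar\sigma^2$, $v_0=\bar\sigma^2h$ and $v_1=4\bar\sigma^2hD^+$.

To compare this with coverage, consider the density $F(x,\cdot)/(h\pi)$ with respect to $\pi$. Its second moment is $D_x$. Its supremum is $1/p_x$, where $p_x$ is the probability that a background trajectory visits $x$. This follows from $h\pi(u)\ge p_xF(x,u)$, with equality at $u=x$. Coverage needs $n$ to exceed the supremum, whereas (2) needs $n$ to exceed only the second moment.

We say that the MRP has *unit noise* if its rewards are i.i.d., centered, of variance one, and independent of the states. Then $\mathcal R_{\rm MC}=h/m$, and Cauchy–Schwarz gives $\sigma_{\rm TD}^2\ge h$. By (2), the excess risk is $o(\mathcal R_{\rm MC})$ whenever $n/D^+\to\infty$. If also $m\asymp n$, then $n\mathcal R_{\rm TD}/\sigma^2_{\rm TD}\to1$.

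### 3.3 Arbitrary targets

Mou and Qian observe i.i.d. trajectories, none of which need start at $s_0$. They assume $|R_t|\le1$ and $\sup_s\mathbb E_sT^k\le(kh)^k$ for all integers $k\ge1$, and estimate zero if $s_0$ is unobserved. Our bound extends to this model.

For $G\ni s_0$, consider the MRP obtained by recording only visits to $G$ and summing the rewards between them. Let $\sigma_G^2$ be its efficient variance, which is the subgraph Bellman variance. Let $\rho_G$ be its value of $\max_x\rho_n(x)$.

**Proposition 2.** *In this model, let $p=\operatorname{Cap}(\{s_0\})$ and suppose $np\ge1$. For a universal constant $C$,*

$$
\sqrt{\mathcal R_{\rm TD}}\le\min_{G\ni s_0}\bigg\{\sqrt{\frac{\sigma_G^2}n}+\sqrt{\frac{20\rho_G}{np}}\bigg\}+\frac{4h}{np}+Cn^{4/3}h^{8/3}e^{-np/3}.
$$

The proof is in Appendix B. The crude estimate $\rho_G\le4h^3/(n\min_G\nu)$ gives a subgraph oracle inequality of the original form. In general, only the target needs to be well visited, and $G$ may consist mostly of unobserved states.

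## 4 Minimax lower bounds

We work in the stationary design. Let $\kappa$ be the largest probability that a trajectory from $x$ shares a nonterminal state with an independent trajectory from $\pi$. The maximum is taken over $x$ and over both the chain and its reversal.

To treat arbitrary estimators, we give each state a hidden sign. Fix $\eta\in[0,1]$ and put $h_\eta=1/(1-\gamma\eta)$. For $z\in\{\pm1\}^{\mathcal S}$ and $0\le\varepsilon\le(8h_\eta)^{-1/2}$, define an MRP on $\mathcal S\times\{\pm1\}$ as follows.

- The state $(s,y)$ has sign $\xi=yz(s)$. It gives an independent reward in $\{\pm1\}$ with mean $\varepsilon\xi$.
- The coordinate $s$ moves according to $P$. Independently, the sign is kept with probability $\eta$ and is otherwise redrawn uniformly.
- The target is $(s_0,+1)$. Background trajectories start with $s\sim\pi$ and $y$ uniform.

Call this family $\mathcal M_\eta$. For $\eta=1$, each member consists of two disjoint copies of the chain. Let $\mathfrak M_\eta$ be the minimax mean squared error over $\mathcal M_\eta$. The estimator may know $\Pi$, $\pi$, $\gamma$ and $\eta$.

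Doubling does not make the benchmarks much worse. Every member has $\bar\sigma^2\le2$, and its $D^+$ is at most twice that of the original chain. Its efficient variance is at most four times that of the original chain with unit noise. We verify these facts in Subsection 6.5.

**Theorem 3 (No pooling without intersections).** *In the stationary design:*

1. *$\kappa\le16D^+/(D^-)^2$.*
2. *With unit noise, $\mathcal R_{\rm TD}\ge(1-2n\kappa)\mathcal R_{\rm MC}$.*
3. *If $n\kappa\le1/4$, then $\mathfrak M_1\ge h/(256m)$.*

The proof is in Subsection 6.5.

For every transitive chain, $\kappa\le16/D$. So when $n\le D/64$, no estimator improves the order $h/m$ of the MC risk on the doubled chain, however small the efficient variance is. Together with (2), this places the threshold at $n\asymp D$. The same conclusion holds whenever $D^+/D^-$ is bounded.

Above the threshold, the remainder in (2) is unavoidable up to its logarithm.

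**Proposition 3 (Sharpness of the remainder).** *Let every row of $\Pi$ be uniform on $K\ge h^2$ states, so that $D=1+(K-1)/h^2$. If $K/(32h^2)\le n\le K/(32h)$, then for some $\eta$,*

$$
\mathfrak M_\eta\ge2^{-15}\,\frac hm\cdot\frac Dn.
$$

*Throughout $\mathcal M_\eta$, we have $\sigma^2_{\rm TD}/n\le8/m+16h/n$.*

The proof is in Subsection 6.6. In order of magnitude, this range of $n$ runs from the intersection threshold to the coverage threshold. The lower bound dominates the efficient variance when $m\ll D\ll n\ll hD$.

## 5 Random walks on lattices

Take the stationary design for lazy simple random walk on $\mathbb Z_L^d$, with $L\ge2$ and $h=L^2$. This discretizes Brownian motion with a fixed killing rate at mesh $1/L$. Constants in this section depend only on $d$.

**Theorem 4 (The critical dimension is four).**

1. *The quantities $1/p_x$ and $D$ have the orders shown in the first and second rows of the table in Section 1.*
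2. *If $d\le3$, then for arbitrary rewards, all $L$ and all $1\le m\le n/2$,*
$$
\sigma^2_{\rm TD}\le C\bar\sigma^2h,\qquad \mathcal R_{\rm TD}\le\frac{\sigma^2_{\rm TD}}n+\frac{C\bar\sigma^2h}{mn}.
$$
3. *Fix any $d$, take unit noise, and let $L\to\infty$ and $m/n\to0$. Then $\sigma^2_{\rm TD}/n=o(\mathcal R_{\rm MC})$, and*
$$
\frac{\mathcal R_{\rm TD}}{\mathcal R_{\rm MC}}\to\begin{cases}0&\text{if }n/D\to\infty,\\1&\text{if }n/D\to0.\end{cases}
$$

The proof is in Subsection 6.7.

No covered subgraph accounts for these gains. Suppose $nL^{2-d}\le\epsilon$, and let $G\ni s_0$ satisfy even the weak condition $n\min_G\nu\ge1$. Background trajectories contribute at most $\epsilon$ to $n\nu(s)$, so $mF(s_0,s)\ge(1-\epsilon)n\nu(s)$ on $G$. The one-step variances of the chain recorded on $G$, weighted by $F(s_0,\cdot)$, sum to the variance of the return. Therefore

$$
\sigma^2_G/n\ge(1-\epsilon)\mathcal R_{\rm MC}.
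$$

For example, take $d=3$, $m=1$, unit noise and $1\ll n\ll L$. Every covered subgraph gives essentially the MC risk. The risk of TD is smaller by a factor of order $n$.

## 6 Proofs

We first reduce both upper bounds to a statement about two trajectories. The lower bounds and the lattice calculations follow.

### 6.1 Proof of Theorems 1 and 2

Primes refer to a second trajectory $\omega'$. If $S_t=S'_{t'}\in\mathcal S$, let $X_{t,t'}(\omega,\omega')$ be the pair obtained by swapping the tails $\omega_{\ge t}$ and $\omega'_{\ge t'}$, including their rewards. For a family of functions $\Phi_{t,t'}$, define

$$
\begin{aligned}
A(\omega,\omega')&=\sum_{t,t'}\mathbf 1\{S_t=S'_{t'}\}\,\Phi_{t,t'}(\omega,\omega'),\\
B(\omega,\omega')&=\sum_{t,t'}\mathbf 1\{S_t=S'_{t'}\}\,\Phi_{t,t'}\big(X_{t,t'}(\omega,\omega')\big).
\end{aligned}
$$

In all our uses, the sums of absolute values have every moment. We call the family an *exchange* if

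$$
\mathbb E_xA(\cdot,\omega')=0\quad\text{and}\quad\mathbb E_xB(\omega,\cdot)=0\qquad\text{for all }x,\omega,\omega'.\tag{3}
$$

Put $\bar A(\omega)=\mathbb E_\mu A(\omega,\cdot)$ and

$$
\operatorname{cost}(x)=\mathbb E_x(M-\bar A)^2+\frac1n\mathbb E_{x,\mu}(A^2+B^2).
$$

Under $\mathbb E_{x,\mu}$, the two trajectories are independent and start from $x$ and $\mu$. Finally, for a function $f$ of a trajectory, write $\mathcal L_if=\sum_k\zeta_k^if(\omega^i_{\ge k})$.

**Proposition 4 (Exchange bound).** *Every exchange satisfies*

$$
\mathbb E\Big(\mathbb E\Big[\sum_i\mathcal L_iM\,\Big|\,\mathcal T\Big]\Big)^2\le5\sum_xq(x)\operatorname{cost}(x).
$$

The next two lemmas construct exchanges of small cost.

**Lemma 1 (One junction).** *There is an exchange with $\operatorname{cost}(x)\le2\rho_n(x)$ for all $x$.*

**Lemma 2 (All junctions).** *Let $g\ge\sigma^2$ and $\tau>0$, and put $b_t=\tau+\sum_{r\le t}g(S_r)$. There is an exchange such that, for all $x$,*

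$$
\operatorname{cost}(x)\le\tau+\frac8n\,\mathbb E_x\sum_{t\le r}\frac{g(S_t)g(S_r)\Gamma(S_t,S_r)}{\sqrt{b_tb_r}}.\tag{4}
$$

These three results are proved in Subsections 6.2–6.4.

Since $\sum_{k\le r}\zeta^i_k=c_i-a(S^i_r)$, we have $\sum_i\mathcal L_iM=\Delta_{\rm MC}-Z$. The statistic $Z$ is $\mathcal T$-measurable. Propositions 1 and 4 therefore give

$$
0\le\mathcal R_{\rm TD}-\frac{\sigma^2_{\rm TD}}n\le5\sum_xq(x)\operatorname{cost}(x).\tag{5}
$$

Lemma 1 now proves Theorem 1.

For Theorem 2, use $b_r\ge b_t$ and the Markov property at time $t$. The expectation in (4) is at most

$$
v_1\,\mathbb E_x\sum_t\frac{g(S_t)}{b_t}\le v_1\,\mathbb E_x\log\frac{b_{T-1}}\tau\le v_1\log\Big(1+\frac{v_0}\tau\Big).
$$

The first inequality uses $g(S_t)/b_t\le\log(b_t/b_{t-1})$ with $b_{-1}=\tau$, and the second is Jensen's inequality. Take $\tau=v_1/n$, and apply (5) with $\sum_xq(x)\le1/m$. ∎

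### 6.2 Proof of Proposition 4

We use two consequences of the Markov property.

**Lemma 3 (Swapping tails).** *Fix $i\ne j$ and times $t,t'$. Apply $X_{t,t'}$ to $(\omega^i,\omega^j)$ when $S^i_t=S^j_{t'}\in\mathcal S$, and otherwise leave the sample unchanged. This map preserves the law of the sample and the variables generating $\mathcal T$.*

*Proof.* Condition on the two prefixes and on the other trajectories. On the stated event, the two tails are i.i.d. Swapping them changes neither the initial states nor the multiset of transitions. ∎

**Lemma 4 (Backward orthogonality).** *For every function $f$ with all moments,*

$$
\sum_i\mathbb E\,\mathcal L_if=0,\qquad\sum_i\mathbb E(\mathcal L_if)^2=\sum_xq(x)\,\mathbb E_xf^2.
$$

*Proof.* For each $x$, the identity $n\nu(s)a(s)=F(s_0,s)$ gives

$$
\sum_i\mathbb E\sum_k\zeta_k^i\mathbf 1\{S_k^i=x\}=\mathbf 1\{x=s_0\}+(FP)(s_0,x)-F(s_0,x)=0.\tag{6}
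$$

The first claim follows from the Markov property at time $k$. In $(\mathcal L_if)^2$, the off-diagonal terms add up to $2\mathcal L_if_1$, where

$$
f_1(\omega)=f(\omega)\sum_{l\ge1}\{a(S_{l-1})-a(S_l)\}f(\omega_{\ge l}).
$$

Their expectations sum to zero over $i$, by the first claim. The diagonal terms give $\sum_xq(x)\mathbb E_xf^2$. ∎

Identity (6) is the balance equation for marginal importance weights, as in Liu et al. (2018).

Let $\mathbb P_i$ be the law of $\omega^i$. Regard $\zeta_k^i$ as a function of a trajectory, and set

$$
A_i(\omega,\omega')=\frac1n\sum_k\zeta_k^i(\omega)A(\omega_{\ge k},\omega').
$$

Define $B_i$ in the same way. For $i\ne j$, write $A_{ij}=A_i(\omega^i,\omega^j)$ and $B_{ij}=B_i(\omega^i,\omega^j)$. A swap at times $(k+t,t')$ leaves $\zeta_k^i$ unchanged. Applying Lemma 3 term by term gives

$$
\mathbb E[A_{ij}-B_{ij}\mid\mathcal T]=0.\tag{7}
$$

For all $i,j$, including $i=j$, define

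$$
\alpha_{ij}=\int A_i(\omega^i,\omega')\,\mathbb P_j(d\omega'),\qquad\beta_{ij}=\int B_i(\omega,\omega^j)\,\mathbb P_i(d\omega).
$$

Then $\sum_j\alpha_{ij}=\mathcal L_i\bar A$. Lemma 4, applied with the second argument of $B$ fixed, gives $\sum_i\beta_{ij}=0$. Hence

$$
\sum_i\mathcal L_iM-\sum_{i\ne j}(A_{ij}-B_{ij})=W_0-W_A+W_B,\tag{8}
$$

where $W_0=\sum_i\mathcal L_i(M-\bar A)$ and

$$
W_A=\sum_{i\ne j}(A_{ij}-\alpha_{ij})-\sum_i\alpha_{ii},\qquad W_B=\sum_{i\ne j}(B_{ij}-\beta_{ij})-\sum_i\beta_{ii}.
$$

The summands of $W_0$ are independent and centered. By Lemma 4,

$$
\mathbb EW_0^2=\sum_xq(x)\,\mathbb E_x(M-\bar A)^2.
$$

By (3), each $A_{ij}-\alpha_{ij}$ has conditional mean zero given either of its two trajectories. Terms belonging to different unordered pairs are thus orthogonal. They are also orthogonal to the independent centered variables $\alpha_{ii}$. Each unordered pair occurs twice, so

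$$
\mathbb EW_A^2\le2\sum_{i,j}\iint A_i^2\,d\mathbb P_i\,d\mathbb P_j=\frac2n\sum_xq(x)\,\mathbb E_{x,\mu}A^2.
$$

The equality is Lemma 4 for fixed $\omega'$. The same argument bounds $W_B$, with $B$ in place of $A$.

By (7), (8) and conditional Jensen, the quantity in the proposition is at most $\mathbb E(W_0-W_A+W_B)^2$. Cauchy–Schwarz bounds this by $5\,\mathbb E(W_0^2+W_A^2/2+W_B^2/2)$, which completes the proof. ∎

### 6.3 Proof of Lemma 1

Two paths may meet many times and in different orders. Fomin's rule selects one junction in a way that is preserved by the swap.

Let $\alpha,\beta$ be state sequences such that $\beta$ visits $\mathrm{LE}(\alpha)$. Take the smallest $l$ for which $\beta$ visits $\alpha_{e_l}$, and let $t'$ be the time of its first visit there. Set $J(\alpha,\beta)=(e_l,t')$. If $\beta$ avoids $\mathrm{LE}(\alpha)$, leave $J$ undefined.

Suppose $\alpha_t=\beta_{t'}$, and let $(\alpha^*,\beta^*)$ result from swapping tails there. Then

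$$
J(\alpha,\beta)=(t,t')\iff J(\alpha^*,\beta^*)=(t,t').\tag{9}
$$

To see this, assume the left side, with $t=e_l$. Neither tail contains any of $\alpha_{e_0},\dots,\alpha_{e_{l-1}}$. So $\alpha^*$ has the same times $e_0,\dots,e_l$ as $\alpha$. Also, $\beta^*$ avoids those $l$ states and first visits $\alpha_{e_l}$ at time $t'$. This proves the right side. The converse follows because the swap is an involution.

Put $w(\alpha)=n/(1+n\operatorname{Cap}(\mathrm{LE}(\alpha)))$. Identifying a trajectory with its nonterminal states inside $J$, take

$$
\Phi_{t,t'}(\omega,\omega')=\sum_{r\ge t}\delta_r\,w(S_{0:r})\,\mathbf 1\{J(S_{0:r},\omega')=(t,t')\}.
$$

Using (9) for the second line, we obtain

$$
\begin{aligned}
A&=\sum_r\delta_r\,w(S_{0:r})\,\mathbf 1\{\omega'\text{ visits }\mathrm{LE}(S_{0:r})\},\\
B&=\sum_{r'}\delta'_{r'}\sum_{t,t'}w(S_{0:t}S'_{t'+1:r'})\,\mathbf 1\{J(\omega,S'_{0:r'})=(t,t')\}.
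\end{aligned}
$$

In each line, the coefficients of the residuals are predictable once the other trajectory is fixed. Thus (3) holds.

The inner sum in $B$ has at most one nonzero term. By martingale orthogonality, $\mathbb EA^2$ and $\mathbb EB^2$ are therefore the expectations of the same two expressions with $\delta w$ replaced by $\sigma^2w^2$. These are the unswapped and swapped sums of a single family, so they are equal by Lemma 3. With $C_r=n\operatorname{Cap}(\mathrm{LE}(S_{0:r}))$, this gives

$$
\frac1n\mathbb E_{x,\mu}A^2=\frac1n\mathbb E_{x,\mu}B^2=\mathbb E_x\sum_r\frac{\sigma^2(S_r)\,C_r}{(1+C_r)^2}.
$$

Also $M-\bar A=\sum_r\delta_r/(1+C_r)$. The lemma follows from $(1+2C_r)/(1+C_r)^2\le2/(1+C_r)$. ∎

### 6.4 Proof of Lemma 2

Take

$$
\Phi_{t,t'}(\omega,\omega')=\frac{g(S_t)}{\nu(S_t)}\sum_{r\ge t}\frac{\delta_r}{b_r},\qquad y_{t,t'}=\mathbf 1\{S_t=S'_{t'}\}\frac{g(S_t)}{\nu(S_t)}.
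$$

Then

$$
A=\sum_r\delta_r\sum_{t\le r}\sum_{t'}\frac{y_{t,t'}}{b_r},\qquad B=\sum_{r'}\delta'_{r'}\sum_t\sum_{t'\le r'}\frac{y_{t,t'}}{b_t+b'_{r'}-b'_{t'}}.
$$

The coefficients are again predictable, so (3) holds. Averaging $\sum_{t'}y_{t,t'}$ over $\omega'$ gives $g(S_t)$. Hence $M-\bar A=\sum_r\delta_r\tau/b_r$. Since $g(S_r)/b_r^2\le1/b_{r-1}-1/b_r$, its second moment is at most $\tau$.

The same telescoping shows that, whenever $0\le g_0\le b$ and $g_j\ge0$,

$$
\sum_{j\ge0}\frac{g_j}{(b+g_1+\dots+g_j)^2}\le\frac2b.\tag{10}
$$

Put $I=\sum_{t,t'}y_{t,t'}/\sqrt{b_t}$. If $y_{t,t'}\ne0$, then $g(S'_{t'})=g(S_t)\le b_t$. Minkowski's inequality and (10) give, for every pair of paths,

$$
\bigg(\sum_{r'}g(S'_{r'})\Big[\sum_t\sum_{t'\le r'}\frac{y_{t,t'}}{b_t+b'_{r'}-b'_{t'}}\Big]^2\bigg)^{1/2}\le\sqrt2\,I.
$$

Thus $\mathbb EB^2\le2\mathbb EI^2$. The same calculation along $\omega$ gives $\mathbb EA^2\le2\mathbb EI^2$.

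Finally, let $N'(s)$ count the visits of $\omega'$ to $s$. Splitting pairs of visits according to their order gives

$$
\mathbb E_\mu N'(s)N'(u)\le\nu(s)F(s,u)+\nu(u)F(u,s)=\nu(s)\nu(u)\Gamma(s,u).
$$

So $\mathbb E_{x,\mu}I^2$ is at most twice the expectation in (4). ∎

### 6.5 Proof of Theorem 3

**Benchmarks of the doubled chain.** The value at a state with sign $\xi$ is $\varepsilon h_\eta\xi$. Therefore

$$
\sigma^2\le1+\varepsilon^2h_\eta^2(1-\gamma^2\eta^2)\le1+2\varepsilon^2h_\eta\le2.
$$

In either time direction, the entries of the new fundamental matrix at $(u,+1)$ and $(u,-1)$ sum to the original entry at $u$. The stationary mass is halved, so $D^+$ at most doubles. The function $f\mapsto f^2/(mf+(n-m)h\pi(u)/2)$ is superadditive on $[0,\infty)$. Together with $\sigma^2\le2$, this gives the factor four for the efficient variance.

**Part 1.** For a trajectory from $x$, let $Y=\sum_rF(x,S_r)/\pi(S_r)$. Then $\mathbb E_xY=h^2D_x$, and Cauchy–Schwarz gives

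$$
\mathbb E_xY^2\le2\sum_u\frac{F(x,u)^2}{\pi(u)}\sum_s\frac{F(u,s)F(x,s)}{\pi(s)}\le2h^4D_xD^+.
$$

By the Paley–Zygmund inequality, $\mathbb P_x\{Y\ge h^2D^-/2\}\ge D^-/(8D^+)$.

Call a time $t$ *good* for $\omega$ if $Y(\omega_{\ge t})\ge h^2D^-/2$. Let $\omega'$ be an independent trajectory from $\pi$. Let $E$ be the event that the paths meet, and let $E_1$ be the event that $\omega'$ visits $S_t$ for some good $t$. Given $\omega'$, the first time that $\omega$ enters its range is a stopping time. Hence $\mathbb P(E_1)\ge\mathbb P(E)D^-/(8D^+)$.

The variable $\sum_{t,t'}\mathbf 1\{S_t=S'_{t'}\}/\pi(S_t)$ has mean $h^2$. Given $\omega$, stop $\omega'$ when it first visits a state $S_t$ with $t$ good. The expected subsequent contribution to this variable is at least $h^2D^-/2$. Thus $\mathbb P(E_1)\le2/D^-$. Combining the two bounds, and repeating them for the reversed chain, proves Part 1.

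**Clusters.** Form a graph on $\mathcal S$ by joining the endpoints of every observed step at which the sign was not redrawn. For $\eta=1$, this includes every step between nonterminal states. Let $\mathcal C$ be the component of $s_0$, and let $N_{\mathcal C}$ be the total number of visits to it. The remaining parts use two lemmas.

**Lemma 5 (Cluster size).** *If $\eta=1$ and $2n\kappa<1$, then $\mathbb EN_{\mathcal C}\le mh/(1-2n\kappa)$.*

**Lemma 6 (Information in the cluster).** *If $\chi\ge h_\eta$ and $\mathbb P\{N_{\mathcal C}\le\chi\}\ge1/2$, then $\mathfrak M_\eta\ge h_\eta^2/(64\chi)$.*

**Part 2.** The TD estimate has the form $\sum_ew_eR_e$, where $e$ ranges over the observed transitions from $\mathcal C$. The weights depend only on the states. With unit noise, $\mathcal R_{\rm TD}=\mathbb E\sum_ew_e^2$. Proposition 1, applied with all rewards equal to one, gives $\mathbb E\sum_ew_e=h$. By Cauchy–Schwarz, $h^2\le\mathcal R_{\rm TD}\,\mathbb EN_{\mathcal C}$. Lemma 5 proves the claim when $2n\kappa<1$, and it is trivial otherwise.

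**Part 3.** Lemma 5 gives $\mathbb EN_{\mathcal C}\le2mh$. By Markov's inequality, Lemma 6 applies with $\chi=4mh$. ∎

#### 6.5.1 Proof of Lemma 5

For a state sequence $\alpha$, let $f_0(\alpha)$ be its length, and set

$$
f_{k+1}(\alpha)=\mathbb E_\pi\big[\mathbf 1\{\omega'\text{ meets }\alpha\}f_k(\omega')\big].
$$

Each $f_k$ is invariant under reversal. It is also subadditive when a sequence is covered by two subpaths. Let $u_k$ be the maximum of $\mathbb E_xf_k$ over $x$ and both time directions, so that $u_0=h$.

If $\omega'$ meets $\alpha$, cover $\omega'$ by its part from the first meeting onward and its part up to the last meeting. The reversal of a trajectory from $\pi$ is a trajectory of the reversed chain from $\pi$. The strong Markov property in each direction gives

$$
f_{k+1}(\alpha)\le2u_k\,\mathbb P_\pi\{\omega'\text{ meets }\alpha\}.
$$

Therefore $u_{k+1}\le2\kappa u_k$.

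Every background trajectory in the cluster is linked to a target trajectory by a chain of distinct background trajectories, each meeting the previous one. A union bound over these chains gives $\mathbb EN_{\mathcal C}\le m\sum_{k\ge0}n^ku_k$, which proves the lemma. ∎

#### 6.5.2 Proof of Lemma 6

Take $\varepsilon^2=1/(8\chi)$ and a uniform prior on $z$. The target value is $\varepsilon h_\eta z(s_0)$. In addition to the observed states, reveal the times at which signs were redrawn, the values of $z$ outside $\mathcal C$, and the products $z(s)z(s_0)$ for $s\in\mathcal C$.

Consider flipping $z$ on $\mathcal C$ together with the signs at all visits to $\mathcal C$. Each segment between redraws lies entirely inside or entirely outside $\mathcal C$. The first segment of a target trajectory has sign $z(s_0)$, and all other segments have independent uniform signs. The flip therefore preserves the joint law, the observed states and the revealed variables. Given these, $z(s_0)$ is still uniform.

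The two conditional laws of the rewards differ in $N_{\mathcal C}$ independent coordinates. Each contributes Kullback–Leibler divergence $\varepsilon\log\frac{1+\varepsilon}{1-\varepsilon}\le4\varepsilon^2$. On $\{N_{\mathcal C}\le\chi\}$, Pinsker's inequality bounds the total variation distance by $1/2$. Every test of $z(s_0)$ thus errs with overall probability at least $1/8$. An estimate of the wrong sign has squared error at least $\varepsilon^2h_\eta^2$, which proves the lemma. ∎

### 6.6 Proof of Proposition 3

Choose $\eta$ so that $h_\eta=K/(32nh)\in[1,h]$. Cut the trajectories into segments at the redraws. Let $\ell_0$ be the total length of the $m$ initial target segments, and let $\Sigma$ be the sum of the squared lengths of the other segments. Counting pairs of times in a common segment gives

$$
\mathbb E\ell_0=mh_\eta,\qquad\mathbb E\Sigma\le2nhh_\eta=K/16.
$$

Given the lengths, all states other than the $m$ target starts are independent and uniform. Count chains of distinct segments leading away from the initial target segments, specifying one pair of coinciding visits for each link. A specified chain with $k$ links occurs with probability $K^{-k}$. Weighting each chain by the length of its last segment gives

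$$
\mathbb E[N_{\mathcal C}\mid\text{lengths}]\le\ell_0\sum_{k\ge0}(\Sigma/K)^k.
$$

The event $\{\Sigma>K/2\}$ has probability at most $1/8$. Outside it, the right side is at most $2\ell_0$. Hence $\mathbb P\{N_{\mathcal C}>8mh_\eta\}\le1/8+1/4$, and Lemma 6 gives $\mathfrak M_\eta\ge h_\eta/(512m)$. Since $D\le2K/h^2$, this is the stated lower bound.

For the original chain, $F(s_0,u)^2\le2\cdot\mathbf 1\{u=s_0\}+2h^2/K^2$. Also $n\nu(s_0)\ge m$ and $\nu\ge h/(2K)$. With unit noise, $\sigma^2_{\rm TD}/n\le2/m+4h/n$. Doubling costs at most a factor of four. ∎

### 6.7 Proof of Theorem 4

The eigenvalues of $\Pi$ are

$$
\lambda_k=\frac12+\frac1{2d}\sum_{i=1}^d\cos\frac{2\pi k_i}L\in[0,1],\qquad k\in\mathbb Z^d\cap(-L/2,L/2]^d.
$$

Thus $1-\lambda_k\asymp|k|^2/h$ and $h(1-\gamma\lambda_k)\asymp1+|k|^2$.

**Part 1.** By symmetry and transitivity,

$$
\frac1{p_x}=\frac{\operatorname{tr}F}h\asymp\sum_k\frac1{1+|k|^2},\qquad D=\frac{\operatorname{tr}F^2}{h^2}\asymp\sum_k\frac1{(1+|k|^2)^2}.
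$$

Summing over shells gives the table.

**Part 2.** The bound on $\sigma^2_{\rm TD}$ follows from Corollary 1. For the remainder, apply Lemma 2 with $g\equiv\bar\sigma^2$ and let $\tau\downarrow0$. Since $\Gamma\le4L^dF/h$,

$$
\mathbb E_x[\Gamma(S_t,S_{t+j});\,t+j<T]\le\frac{4\gamma^t}h\operatorname{tr}(P^jF).
$$

We have $(t+j+1)^{1/2}\ge(t+1)^{3/8}(j+1)^{1/8}$. Also $\sum_{j\ge0}\theta^j(j+1)^{-\beta}\le C_\beta(1-\theta)^{\beta-1}$ for $\theta\in[0,1)$ and $\beta\in(0,1)$. The expectation in (4) is therefore at most

$$
\frac{4\bar\sigma^2}h\sum_{t\ge0}\frac{\gamma^t}{(t+1)^{7/8}}\sum_{j\ge0}\frac{\operatorname{tr}(P^jF)}{(j+1)^{1/8}}\le C\bar\sigma^2h\sum_k(1+|k|^2)^{-15/8}.
$$

The last sum is bounded uniformly in $L$ when $d\le3$. Now apply (5).

**Part 3.** For an integer $1\le t\le h$, write $F=\sum_{j<t}P^j+P^tF$. In the definition of $\sigma^2_{\rm TD}$, use $n\nu\ge mF(s_0,\cdot)$ for the first summand and $\nu\ge h/(2L^d)$ for the second. This gives

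$$
\frac{\sigma^2_{\rm TD}}n\le\frac{2t}m+\frac{4h}n\sum_k\lambda_k^{2t}\le\frac{2t}m+\frac{Ch}n\Big(\frac ht\Big)^{d/2}.
$$

With $t=\lceil h(m/n)^{2/(d+2)}\rceil$, the right side is $o(h/m)$. The first limit now follows from (2). The second follows from Parts 1 and 2 of Theorem 3, together with $\mathcal R_{\rm TD}\le\mathcal R_{\rm MC}$. ∎

## 7 Discussion and conclusion

TD pools along any path that other trajectories cross, whether or not the individual states on it are covered. For transitive chains, the sample size at which pooling begins is the stable rank of the fundamental matrix. This number can stay bounded while the state space and the horizon both diverge.

The results have three limitations.

- The upper bounds hold for every MRP, but we prove a matching threshold only in the stationary design with $D^+\asymp D^-$. We do not prove a converse to Theorem 1 for general models.
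- The logarithm in (2) is removed for lattices with $d\le3$. We do not know whether it is ever necessary.
- The bound for arbitrary estimators uses the unknown labels of the doubled chain. An estimator given further structure, such as smooth rewards on a known lattice, may pool without exact intersections.

The last point suggests a question for function approximation. Nearby trajectories can then be swapped at the price of some bias. An approximate version of Proposition 4 could show how smoothness trades against the dimension in excess of four.

## Appendix A. Proof of Proposition 1

This proof uses only Lemmas 3 and 4.

**Conditional averaging.** Fix $i\le m$, a state $u$, and a function $\varphi$ of the reward and successor. Let $N^j$ count the visits of trajectory $j$ to $u$, and let $Y^j$ be the sum of $\varphi$ over those visits. Summing Lemma 3 over pairs of visits gives

$$
\mathbb E[Y^iN^j-N^iY^j\mid\mathcal T]=0\qquad(j\ne i).
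$$

The identity is trivial for $j=i$. Sum it over $j$, and put $f(u)=\mathbb E[N^i\mid\mathcal T]$. The totals $\sum_jN^j$ and $\sum_jY^j$ are $\mathcal T$-measurable. So, for observed $u$, $\mathbb E[Y^i\mid\mathcal T]$ equals $f(u)$ times the empirical mean of $\varphi$ at $u$.

Take $\varphi$ to be the indicator of each successor, and count the arrivals of trajectory $i$. This gives $f=\mathbf 1_{s_0}+f\widehat P$ as row vectors. The matrix $I-\widehat P$ is invertible, since every observed state lies on a terminating trajectory. Thus $f$ is the $s_0$ row of its inverse. Taking $\varphi$ to be the reward shows that the conditional mean of the $i$th return is $f\widehat r$, which is the TD estimate.

**Risk identities.** Orthogonality of the residuals gives

$$
\mathbb EZ^2=\mathbb E[\Delta_{\rm MC}Z]=\sum_sF(s_0,s)a(s)\sigma^2(s)=\frac{\sigma^2_{\rm TD}}n.
$$

So $Z$ is orthogonal to $\Delta_{\rm MC}-Z$. Being $\mathcal T$-measurable, it is also orthogonal to $\Delta_{\rm TD}-Z$. This proves the first identity in (1). The second follows by applying Lemma 4 to $\Delta_{\rm MC}-Z=\sum_i\mathcal L_iM$, whose summands are independent and centered.

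**Total weight.** Lemma 4 with $f\equiv1$ gives

$$
\sum_xq(x)=\sum_i\mathbb E\big[(c_i-a(S^i_{T-1}))^2;\,T\ge1\big]=\frac1m-\sum_sF(s_0,s)a(s)\,\mathbb P_s\{T=1\}\le\frac1m.\qquad∎
$$

## Appendix B. Proof of Proposition 2

Let $N\sim\mathrm{Binom}(n,p)$ count the trajectories that visit $s_0$. Let $U$ be the sum of their centered first-visit returns, divided by $np$. Put $\Delta_{\rm FV}=\mathbf 1\{N>0\}\,npU/N$.

**The linear statistic.** Define $\zeta$, $q$ and $\mathcal L_i$ as before, but with $c_i=0$. Then (6) holds for $x\ne s_0$. Hence Lemma 4 holds for functions that vanish on trajectories starting at $s_0$. Put

$$
M^\circ=\sum_r\delta_r\,\mathbf 1\{s_0\notin S_{0:r}\}.
$$

Since $a(s_0)=1/(np)$, telescoping from the last visit to $s_0$ gives $U-Z=\sum_i\mathcal L_iM^\circ$.

In the proof of Lemma 1, multiply $w(\alpha)$ by $\mathbf 1\{s_0\notin\alpha\}$. Then $A$ and $B$ vanish when $\omega$ starts at $s_0$. The proofs of Proposition 4 and Lemma 1 now apply with $M^\circ$ in place of $M$, and the cost is still at most $2\rho_n(x)$. With $a(\emptyset)=0$, we also have

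$$
\sum_xq(x)\le2\sum_i\mathbb E\sum_ka(S^i_k)\{a(S^i_k)-a(S^i_{k+1})\}=2\big(F(I-P)a\big)(s_0)=\frac2{np}.
$$

Therefore $\|\mathbb E[U-Z\mid\mathcal T]\|_2^2\le20\max_x\rho_n(x)/(np)$.

Recording only the visits to $G$ leaves $U$ unchanged. Tail swaps at such visits preserve the original $\mathcal T$, and they preserve the law by the strong Markov property. The same argument for the recorded chain thus gives

$$
\|\mathbb E[U\mid\mathcal T]\|_2\le\sqrt{\sigma_G^2/n}+\sqrt{20\rho_G/(np)}.
$$

**The random denominator.** From $\mathbb E(N+1)^{-1}\le1/(np)$, we get

$$
\mathbb E\frac{(N-np)^2}{N+1}\le\frac{np+1}{np}\le2.
$$

The return has variance at most $4h^2$. Conditioning on $N$ and using $1/N\le2/(N+1)$ gives $\|\Delta_{\rm FV}-U\|_2\le4h/(np)$.

**The correction term.** Put $O=\mathbf 1\{N>0\}\Delta_{\rm TD}-\mathbb E[\Delta_{\rm FV}\mid\mathcal T]$. Mou and Qian (2024, Lemma 12 for the singleton subgraph, and Lemma 3) prove, with no sample-size condition, that

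$$
\|O\|_1\le3h^2(1-p)^n,\qquad\|\Delta_{\rm TD}\|_4\le Cn^2h^3.
$$

Their conditioning also includes an independent random ordering of the transitions, which does not change this conditional expectation. Since $\|\Delta_{\rm FV}\|_4\le5h$, interpolation gives

$$
\|O\|_2\le\|O\|_1^{1/3}\|O\|_4^{2/3}\le Cn^{4/3}h^{8/3}e^{-np/3}.
$$

Finally, $\|\mathbf 1\{N=0\}\Delta_{\rm TD}\|_2\le he^{-np/2}$. The triangle inequality completes the proof. ∎
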